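# Nested subset scan: near-oracle detection of all non-negative patterns on a spatial hierarchy

Claude

*Autonomous unpublished manuscript*

**Summary.** We study event detection from independent Gaussian observations at $N$ locations, grouped into a balanced binary hierarchy of neighbourhoods. The benchmark is an oracle that is told the whole non-negative signal, up to a rearrangement that preserves the hierarchy. We construct one test, the 'nested subset scan', which at any fixed level uses $O(N\log^3N)$ operations and detects every pattern that the oracle can detect, once the signal is multiplied by $C\sqrt{\log\log N}$. Nothing is assumed about the shape or sparsity of the pattern. At small levels, subset scans that examine these neighbourhoods one at a time can need a factor of order $\sqrt{\log N}$. No test achieves a bounded factor, although our lower bound grows more slowly than our upper bound. If the event also has an unknown duration of at most $T$ steps, with $T\ge N$, then a factor of order $\sqrt{\log\log T}$ is both sufficient and necessary.

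*Keywords*: Adaptive testing; Event detection; Oracle inequality; Scan statistics; Subset scan

## 1. Introduction

An emerging outbreak may fill one compact area, follow a river, or appear as many small groups of cases which are themselves grouped at larger scales. A surveillance method must be chosen before the form of the outbreak is known. Neill (2012) showed that common likelihood ratio scores can be maximized exactly over all subsets of a neighbourhood by sorting. In his experiments, the resulting localized scans detected outbreaks sooner than either circular or unconstrained scans. That work leaves open the statistical question behind the method: how much power can be gained from spatial proximity, and can one fast procedure obtain this power for every pattern at once?

We answer this question, up to an iterated logarithm, for Gaussian data on a balanced binary hierarchy of neighbourhoods. Our benchmark is an *oracle* with unlimited computation. It knows the size of every effect and, for each pair of affected locations, the size of the smallest neighbourhood containing both. It lacks only the placement of the pattern in the hierarchy. Even for signals with two values, the number of distinct patterns grows exponentially with $N$, so a Bonferroni correction over the oracle's tests is of no use.

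We prove that a single test nevertheless comes within a factor $C\sqrt{\log\log N}$ of the oracle's signal strength, for every non-negative pattern (theorem 1). The test averages likelihood ratios over subsets of neighbourhoods, over subsets of smaller neighbourhoods within those, and so on. Such nesting matters even for simple patterns. On a straight line, localized scans over the same neighbourhoods lose a factor of order $\sqrt{\log N}$ (theorem 4). Some unbounded loss is unavoidable, and for a long space–time record our loss has the optimal order (theorem 5).

The closest earlier results concern particular families of alternatives. Higher criticism adapts to the number of scattered effects (Donoho and Jin, 2004), and its structured version adapts to the number and length of scattered blocks (Kou and Walther, 2022). Those results give exact constants, which ours does not. Our guarantee instead holds for each individual pattern, including patterns with unequal amplitudes and with different clustering in different parts of the map.

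## 2. Spatial event detection on a hierarchy

At each of $N=2^D$ locations we observe an independent Gaussian count with known baseline and variance. After standardization, the data are $x\sim N(\theta,I)$, with law $P_\theta$, and the null hypothesis is $\theta=0$. A *pattern* is any vector $\theta\ge0$. Inequalities between vectors are co-ordinatewise, $|\cdot|$ is the Euclidean norm, and $C$ denotes an absolute constant that may change from line to line.

The locations are split into two equal halves, for example at the median of a co-ordinate, and each half is split again until single locations remain. We call all the resulting sets *blocks*. A block $v$ of *height* $h(v)$ contains $2^{h(v)}$ locations. Its *standardized sum* is
$$z_v=2^{-h(v)/2}\sum_{i\in v}\theta_i ,$$
so $z_v=(z_a+z_b)/\sqrt2$ when $a$ and $b$ are the halves of $v$. For $v\subseteq u$ we write $\omega_{vu}=2^{-\{h(u)-h(v)\}/2}$.

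### 2.1. The oracle benchmark

Let $\Gamma$ be the group of permutations of the locations that map blocks to blocks. We call $\gamma\theta$, for $\gamma\in\Gamma$, a *rearrangement* of $\theta$. The *oracle advantage* is
$$A(\theta)=\sup_\varphi\Big\{\min_{\gamma\in\Gamma}E_{\gamma\theta}\varphi-E_0\varphi\Big\},$$
where the supremum is over all tests. The best test may depend on $\theta$ in any way. The oracle uses only hierarchical information, so it is not told, for example, that a pattern is straight.

We use the standard second-moment bound (see Addario-Berry *et al.* (2010)). If the mean is random and $\theta'$ is an independent copy, then the mixture likelihood ratio has null variance $E\exp\langle\theta,\theta'\rangle-1$. By the Cauchy–Schwarz inequality, every test satisfies
$$\text{average power}-\text{size}\le\tfrac12\{E\exp\langle\theta,\theta'\rangle-1\}^{1/2}.\tag{1}$$
In particular $A(\theta)\le\chi(\theta)/2$, where $\chi(\theta)^2=E\exp\langle\theta,\gamma\theta\rangle-1$ and $\gamma$ is uniform on $\Gamma$.

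### 2.2. Methods for structured alternatives

Scans over regions of prescribed shape (Kulldorff, 1997) have near-optimal versions for a single thick cluster (Arias-Castro *et al.*, 2011). Singh *et al.* (2010) used Haar coefficients to detect random patterns generated by an Ising model on a tree. Chatterjee and Zeitouni (2018) detected directed lattice paths by applying a quadratic statistic repeatedly across scales, and Section 3.2 uses a related amplification. A recent preprint (arXiv:2612.47594) compares a single test with tests that know the signal profile, for disjoint blocks in arrays and hypergraphs. We know of no earlier guarantee that covers all non-negative patterns on a hierarchy of growing depth.

Two ingredients of our statistic are established. Averaging over independently selected locations by a product formula is the fast subset sums method (Neill, 2011; Shao *et al.*, 2011). Selecting blocks recursively is fractal percolation (Mandelbrot, 1974).

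## 3. Nested subset scanning

A *prior* $\pi$ on a block is a finitely supported distribution of a non-negative vector $\eta$ on that block. With $\eta'$ an independent copy of $\eta$, define
$$\Lambda_\pi(x)=E\exp(\langle\eta,x\rangle-|\eta|^2/2),\qquad m_\pi(\xi)=E\exp\langle\eta,\xi\rangle-1,\qquad \|\pi\|^2=E\exp(2\langle\eta,\eta'\rangle)-1 .$$
We call $m_\pi(\xi)$ the *response* to $\xi$. It is the mean of $\Lambda_\pi-1$ under $P_\xi$, and it is non-decreasing in $\xi$. The quantity $\|\pi\|$ is the null standard deviation of the likelihood ratio for $\sqrt2\eta$.

For weights $p_i\ge0$ with sum at most 1, let $\sum p_i\pi_i$ be the mixture that puts any remaining probability on $\eta=0$. Both $\Lambda_\pi-1$ and $m_\pi$ are linear in $\pi$, and $\|\sum p_i\pi_i\|\le\sum p_i\|\pi_i\|$.

Given $\pi$, define a prior $S_{g,p}\pi$ on a block $g$ levels higher by drawing independently from $p\pi$ on each of its $2^g$ sub-blocks $w$. For this prior,
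$$\Lambda=\prod_w\{1-p+p\Lambda_\pi(x|_w)\},\qquad 1+m=\prod_w\{1+p\,m_\pi(\xi|_w)\},\qquad 1+\|S_{g,p}\pi\|^2=(1+p^2\|\pi\|^2)^{2^g}.\tag{2}$$
The *flat prior of size* $\mu$ is the point mass at the constant non-negative vector of norm $\mu$.

Fix $R\ge\max(D+1,1000)$ and put $\ell=\log R$. We use two families of priors on blocks of height $h$.

(a) *Localized priors.* Choose $0\le g\le h$ and $\mu\in\{1,2,4,\ldots\}$ with $\mu\le R$. Apply $S_{g,p}$, with $p=2^{-g/2}e^{-\mu^2}$, to the flat prior of size $\mu$ at height $h-g$.

(b) *Nested priors.* Choose $L\in\{1,\ldots,D\}$ and heights $0=j_0<j_1<\dots<j_k=h$, with $1\le k\le L$. Start from the flat prior of size $(2L+4)^{-1/2}$ on one location. For $i=1,\ldots,k$, apply $S_{g,p}$ with $g=j_i-j_{i-1}$ and $p=2^{-g/2}$.

By equation (2), a localized prior has $\|\pi\|^2\le e-1$. For a nested prior, $\|\pi\|^2$ starts at $e^{1/(L+2)}-1$, and each step takes a value $\sigma$ to at most $e^\sigma-1$. Since $e^{1/n}-1\le1/(n-1)$ for $n>1$, the final value is at most 1.

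Let $V_h$ give weight $R^{-3}$ to each localized prior and weight $R^{-3L}$ to each nested prior with parameter $L$. There are at most $R^2$ of the former and, for each $L$, at most $R^L$ of the latter. The total weight is thus at most $2/R$, and $\|V_h\|\le1$. Finally set
$$U_0=R^{-2}V_0,\qquad U_h=2^{-1/2}S_{1,1}U_{h-1}+R^{-2}V_h .\tag{3}$$
Equation (2) gives $\|U_h\|\le\|U_{h-1}\|+\|U_{h-1}\|^3/4+R^{-2}$. By induction,
$$\|U_h\|\le2(h+1)R^{-2}\le2/R.\tag{4}$$
The *nested subset scan* rejects the null hypothesis when $\Lambda_{U_D}(x)\ge R$.

**Theorem 1.** There is an absolute constant $C_0$ for which the following statements hold.

(a) The nested subset scan has size at most $1/R$. It can be computed with $O(ND^3+ND\log R)$ arithmetic operations and exponentials.

(b) For every $\theta\ge0$ with $A(\theta)>0.001$, its power is at least $1-1/R$ at every mean $\theta'\ge C_0\sqrt\ell\,\theta$.

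(c) Suppose in addition that $\theta$ is constant on each of some disjoint blocks $v$, each with $z_v\ge\sqrt\ell$. On these *strong blocks*, the requirement in part (b) can be weakened to $\theta'\ge400\,\theta$.

For level $\alpha$, take $R=\max(D+1,1000,1/\alpha)$. When $\alpha$ is fixed, $\sqrt\ell$ has order $\sqrt{\log\log N}$. By part (c), the factor is constant for patterns made up entirely of strong blocks, such as sparse mixtures with effects of order $\sqrt{\log N}$.

**Corollary 1.** Let $\Theta$ be any class of non-negative patterns that is closed under rearrangement. Suppose that some test has size plus worst case type II error below $0.999$ on $\Theta$. Then the nested subset scan has both errors at most $1/R$ on $C_0\sqrt\ell\,\Theta$.

The corollary holds because $A(\theta)>0.001$ throughout $\Theta$. It covers, simultaneously, all classes defined by constraints on the amplitudes and on the number of blocks occupied at each height.

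*Proof of theorem 1, part (a).* The size bound is Markov's inequality. We evaluate equations (2) and (3) from the bottom of the hierarchy upwards. For each $\mu$, the localized priors cost $O(2^h)$ per block of height $h$, and hence $O(ND)$ in total. For each $L$, at most $2^{h-g}$ nested priors at height $h$ have last gap $g$, and each costs $O(2^g)$ given the stored values for its sub-blocks. This is $O(h2^h)$ per block, and $O(ND^2)$ for each $L$. ∎

Parts (b) and (c) are proved in the next three subsections.

### 3.1. Proof of power by concentration

We first show that a large response gives high power. The method is Talagrand's lower tail argument for partition functions (Talagrand, 2003; Carmona and Hu, 2002). We use Gaussian concentration (Tsirelson *et al.*, 1976): if $f$ is 1-Lipschitz and $Z\sim N(0,I)$, then each of $P\{f(Z)-Ef(Z)\ge t\}$ and $P\{f(Z)-Ef(Z)\le-t\}$ is at most $e^{-t^2/2}$ for $t\ge0$.

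**Lemma 1.** Let $r\ge1000$, and suppose that $1+\|\pi\|^2\le r$ and $m_\pi(\xi)\ge r$. Then $P_{\theta'}(\Lambda_\pi\ge r)\ge1-1/r$ for every $\theta'\ge25\xi$.

*Proof.* There is an $s\ge\log r$ with $\pi(\langle\eta,\xi\rangle\ge s)\ge e^{-2s}$. Otherwise
$$1+m_\pi(\xi)\le r+\int_{\log r}^\infty e^{-s}\,ds<r+1.$$
Let $\rho$ be $\pi$ conditioned on $\langle\eta,\xi\rangle\ge s$. Then $1+\|\rho\|^2\le e^{5s}$, and
$$\Lambda_\pi(Z+\theta')\ge e^{23s}\Lambda_\rho(Z).$$
Since $E_0\Lambda_\rho=1$ and $E_0\Lambda_\rho^2\le e^{5s}$, the Paley–Zygmund inequality gives $P_0(\Lambda_\rho\ge\frac12)\ge e^{-5s}/4$.

The gradient of $\log\Lambda_\rho$ is the posterior mean of $\eta$. Jensen's inequality, applied to two independent posterior draws, therefore gives
$$E_0\{\Lambda_\rho^2\exp(|\nabla\log\Lambda_\rho|^2)\}\le1+\|\rho\|^2\le e^{5s}.$$
Hence the closed set $H=\{\Lambda_\rho\ge\frac12,\ |\nabla\log\Lambda_\rho|^2\le14s\}$ has null probability at least $e^{-5s}/4-4e^{-9s}\ge e^{-8s}$.

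By concentration, the distance from $Z$ to $H$ has mean at most $4\sqrt s$, and it is at most $(4+\sqrt2)\sqrt s$ with probability at least $1-e^{-s}$. On that event, the tangent plane of the convex function $\log\Lambda_\rho$ at a nearest point of $H$ gives
$$\log\Lambda_\rho(Z)\ge-\log2-\sqrt{14}\,(4+\sqrt2)s\ge-22s.$$
Thus $\Lambda_\pi(Z+\theta')\ge e^s\ge r$. ∎

The following consequence is needed only for our examples. Abdalla *et al.* (2026) discussed converses to second-moment bounds more generally.

**Corollary 2.** If $\theta\ge0$ and $1+\chi(\theta)^2\ge1000$, then some test has both errors at most $0.001$ against all rearrangements of $71\theta$.

*Proof.* Let $\pi$ be the law of $\gamma\theta/\sqrt2$, and put $r=1+\chi(\theta)^2=1+\|\pi\|^2$. By Jensen's inequality, the response to any rearrangement of $2\sqrt2\,\theta$ is at least $r^2-1\ge r$. Apply lemma 1 and Markov's inequality. ∎

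### 3.2. Proof of an energy bound by amplification

For a pattern with standardized sums $\zeta_v$, define the *energy* at height $j$ inside a block $u$ as
$$\mathcal E_j(\zeta,u)=\sum_{v\subseteq u:\,h(v)=j}\omega_{vu}\zeta_v^2 ,$$
and let $\mathcal E(\zeta,u)$ be the vector of these energies. We show that moderate responses control the energies at all heights together.

**Theorem 2.** There is an absolute constant $C_1\ge10$ with the following property. Let $\xi\ge0$ have standardized sums $\zeta_v$. Suppose that, for every block $v\subseteq u$, the response of $V_{h(v)}$ to $\xi|_v$ is at most $R^5$. Then
$$\zeta_u\le10\sqrt\ell\qquad\text{and}\qquad|\mathcal E(\zeta,u)|\le C_1\sqrt\ell\,\zeta_u.$$

*Proof.* We may assume that $\zeta_u>0$, and we omit terms for blocks with no signal. Let $\beta_v=\omega_{vu}\zeta_v/\zeta_u$, which is the share of the signal in $u$ that lies in $v$.

*Step 1: localized priors.* Each localized prior has response at most $R^8$. Thus, for $v\subseteq u$,
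$$\prod_w\{1+2^{-g/2}e^{-\mu^2}(e^{\mu\zeta_w}-1)\}\le R^9,\tag{5}$$
where $w$ ranges over the blocks $g$ levels below $v$. Take $g=0$ and $\mu\in[\sqrt\ell,2\sqrt\ell]$. Then $\mu\zeta_v-\mu^2\le9\ell$, so $\zeta_v\le10\sqrt\ell$ for all $v\subseteq u$.

Next let $t$ be a power of 2 with $4\le t\le10\sqrt\ell$, and suppose that $n$ of the blocks $w$ have $\zeta_w>t$. With $\mu=t/4$, inequality (5) gives
$$n\log(1+2^{-g/2}e^{t^2/8})\le9\ell .$$
If $2^{-g/2}\ge e^{-t^2/16}$, the logarithm is at least $t^2/16$. Otherwise we use $\log(1+y)\ge\min(y,1)/2$. In both cases,
$$n2^{-g/2}\le144\,\ell t^{-2}2^{-g/2}+18\,\ell e^{-t^2/16}.\tag{6}$$

*Step 2: nested priors.* For a block $v$ with halves $a$ and $b$, put $c_v=\zeta_a\zeta_b/\zeta_v$. Then $c_v\le\zeta_v$ and $c_v\le\sqrt2\min(\zeta_a,\zeta_b)$. For $1\le j\le h(u)$, define
$$q_j(t)=\sum_{v\subseteq u:\ h(v)=j,\ \zeta_v\le t}\beta_vc_v .$$
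We claim that, for $1\le t\le10\sqrt\ell$ and any heights $1\le j_1<\dots<j_L\le h(u)$,
$$\sum_{i=1}^Lq_{j_i}(t)\le C\{\sqrt L+t\log(L\ell)\}.\tag{7}$$

Put $\mu=(2L+4)^{-1/2}$ and $j_0=0$. For $v$ of height $j_i$, let $m_v$ be the response to $\xi|_v$ of the nested prior with parameter $L$ and heights $j_0,\ldots,j_i$. At height 0 this means $m_v=e^{\mu\zeta_v}-1$. For $i\ge1$, the hypothesis gives $m_v\le R^{5+3L}\le R^{8L}$. Define the *gain* $G_v=m_v/(\mu\zeta_v)$, which is at least 1 at height 0.

Let $v$ have height $j_i$, with $i\ge1$. Let $\bar G_a$ and $\bar G_b$ be the $\beta$-weighted mean gains of the blocks of height $j_{i-1}$ in its two halves. Applying $\prod(1+y_w)\ge1+\sum y_w$ within each half in equation (2) gives
$$1+m_v\ge(1+\mu\zeta_a\bar G_a/\sqrt2)(1+\mu\zeta_b\bar G_b/\sqrt2).$$
Label the halves so that $\bar G_a\le\bar G_b$. It follows that
$$\beta_vG_v\ge\beta_aG'+\beta_b\bar G_b,\qquad G'=\bar G_a+\kappa\bar G_a^2,\qquad\kappa=\mu\zeta_b/\sqrt2.\tag{8}$$

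To track this quadratic growth, let
$$F(y)=1/y-\log\log(2+y),$$
which is convex and decreasing for $y>0$. We have $F(y)-F(y+y^2)\ge\frac13$. For $y\le2$ this follows from $1/y-1/(y+y^2)=1/(1+y)$. For $y\ge2$ it follows from $2+y+y^2\ge(2+y)^{3/2}$. By convexity,
$$F(y)-F(y+sy^2)\ge s/3\qquad(0\le s\le1).\tag{9}$$
Put $\tau=\mu t$, $G^*=R^{10L}$ and $\Phi(G)=F\{\tau\min(G,G^*)\}$. The function $\Phi$ is convex and non-increasing.

Call $v$ *regular* if $\zeta_v\le t$ and $\min(\zeta_a,\zeta_b)\ge1/R$. For regular $v$ we have $\kappa\le\tau$ and, by inequality (8),
$$G'\le\sqrt2\,m_v/(\mu\zeta_a)\le G^*.$$
Inequality (9), with $y=\tau\bar G_a$ and $s=\kappa/\tau$, then gives $\Phi(\bar G_a)-\Phi(G')\ge\kappa/(3\tau)$. Also $\beta_a\kappa/(3\tau)=\beta_vc_v/(6t)$. Hence, by inequality (8) and Jensen's inequality, every $v$ of height $j_i$ satisfies
$$\beta_v\Phi(G_v)\le\sum_{w\subset v:\,h(w)=j_{i-1}}\beta_w\Phi(G_w)-\mathbf 1(v\text{ is regular})\frac{\beta_vc_v}{6t}.$$
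Summing over $v$ and $i$, the terms in $\Phi$ telescope, and
$$\sum_{v\text{ regular}}\beta_vc_v\le6t\{\Phi(1)-\Phi(G^*)\}\le6/\mu+Ct\log(L\ell).$$
The other blocks counted in inequality (7) have $c_v\le\sqrt2/R$, so they contribute at most $\sqrt2L/R\le\sqrt2$. This proves the claim. In particular,
$$\text{the $L$th largest of the }q_j(t)\text{ is at most }C\{L^{-1/2}+t\log(L\ell)/L\}.\tag{10}$$

*Step 3: combining the heights.* Write $q_j=q_j(10\sqrt\ell)$, which by step 1 includes all blocks of height $j$. Let $J$ contain the heights of the $\lceil\ell\rceil$ largest $q_j$, or all heights if there are fewer. Let $t_0$ be the power of 2 in $[4\ell^{1/4},8\ell^{1/4})$. Since $\sum_{L\le D}1/L\le1+\ell$, bound (10) gives
$$\sum_{j\notin J}q_j^2\le C\ell,\qquad\sum_jq_j(t_0)^2\le C(\ell+t_0^2\log^2\ell)\le C\ell.\tag{11}$$
By the Cauchy–Schwarz inequality,
$$\sum_{j\in J}\{q_j-q_j(t_0)\}^2\le\sum_{h(v)\in J,\ \zeta_v>t_0}\beta_v\zeta_v^2 .\tag{12}$$

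For $t=t_0,2t_0,4t_0,\ldots$ up to $10\sqrt\ell$, let $\mathcal C_t$ consist of the blocks with height in $J$ and $t<\zeta_v\le2t$. Fix a maximal member $v$ of $\mathcal C_t$. The members that lie $g$ levels below $v$ have total share at most $\beta_v\min(1,2n2^{-g/2})$, with $n$ as in step 1. By inequality (6) and $\min(1,y)\le\sqrt y$, this is at most
$$\beta_v\big(17\sqrt\ell\,t^{-1}2^{-g/4}+36\,\ell e^{-\sqrt\ell}\big).$$
At most $\lceil\ell\rceil$ values of $g$ occur, and the maximal members are disjoint. Since $\ell^2e^{-\sqrt\ell}$ is bounded and $\sqrt\ell/t\ge1/10$, we obtain $\sum_{v\in\mathcal C_t}\beta_v\le C\sqrt\ell/t$. The right-hand side of inequality (12) is therefore at most $C\sum_tt\sqrt\ell\le C\ell$. Together with inequalities (11), this gives $\sum_jq_j^2\le C\ell$.

Finally, the identity $\zeta_v^2=(\zeta_a^2+\zeta_b^2)/2+\zeta_a\zeta_b$ gives $\mathcal E_j=\mathcal E_{j-1}/\sqrt2+\zeta_uq_j$. Also $\mathcal E_0\le10\sqrt\ell\,\zeta_u$. Hence $(1-2^{-1/2})|\mathcal E(\zeta,u)|\le C\sqrt\ell\,\zeta_u$. ∎

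### 3.3. Proof of the oracle property by induction

Let $\theta$ and its strong blocks be as in theorem 1, part (c). The family of strong blocks may be empty. Put $\delta=1/500$ and $\lambda=8C_1\sqrt\ell/\delta$. Let $\xi=16\theta$ on the strong blocks and $\xi=\lambda\theta$ elsewhere.

**Theorem 3.** If the response of $U_D$ to $\xi$ is less than $R^2$, then $\chi(\theta)\le\delta$.

*Proof.* Let $z_v$ and $\zeta_v$ be the standardized sums of $\theta$ and $\xi$, and let $y_v$ be the response of $U_{h(v)}$ to $\xi|_v$. By equation (3),
$$y_v=(y_a+y_b+y_ay_b)/\sqrt2+R^{-2}m_{V_{h(v)}}(\xi|_v),\tag{13}$$
where the first term is absent at height 0. The localized priors with $g=0$ give
$$y_v\ge R^{-5}(e^{\mu\zeta_v-\mu^2}-1)\tag{14}$$
for every permitted $\mu$. If some $\zeta_v$ exceeded $2R$, then choosing $\mu\in(R/2,R]$ would make the response of $U_D$ at least $2^{-D/2}R^{-5}(e^{R^2/2}-1)\ge R^2$. Hence all $\zeta_v\le2R$.

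*Step 1: decomposition of the oracle's likelihood ratio.* Let $1+f_v$ be the likelihood ratio of $\theta|_v$, averaged over the rearrangements within $v$. For blocks of equal height, we regard the $f_v$ as functions on the same Gaussian space. Let $\chi_v$ be the $L^2(P_0)$-norm of $f_v$. For the top block, $\chi_v=\chi(\theta)$.

Write $x'$ and $x''$ for the data in the two halves of a block. The map
$$(\mathcal If)(x',x'')=\{f(x')+f(x'')\}/\sqrt2$$
is an isometry on functions with mean 0. Averaging over the two orders of the halves gives
$$f_v=\mathcal I(f_a+f_b)/\sqrt2+r_v,\qquad r_v=\tfrac12\{f_a(x')f_b(x'')+f_b(x')f_a(x'')\}.\tag{15}$$
The function $r_v$ is orthogonal to the range of $\mathcal I$, and its norm is at most $\chi_a\chi_b$. In particular,
$$\chi_v\le(\chi_a+\chi_b)/\sqrt2+\chi_a\chi_b.\tag{16}$$

Call $v$ *cold* if $y_v<R^2$ and *hot* if $y_v\ge R^3$. Put $Y_v=\max(1,y_v/R^3)$. We prove by induction on height that every block $u$ that is not strictly inside a strong block satisfies

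(i) $\chi_u\le10\delta\sqrt{Y_u}$, and

(ii) $\chi_u\le\delta$ if $u$ is cold.

Statement (ii) for the top block is the theorem.

*Step 2: base cases.* Let $u$ be a strong block, or a single location outside the strong blocks. Then $\chi_u^2=e^{z_u^2}-1$ and $\zeta_u\ge16z_u$.

If $\zeta_u\le10\sqrt\ell$, then $u$ is not strong, so $z_u=\zeta_u/\lambda\le\delta/8$ and $\chi_u\le2z_u\le\delta$. Otherwise take $\mu\in[\zeta_u/4,\zeta_u/2]$ in inequality (14), to obtain
$$y_u\ge R^{-5}(e^{3\zeta_u^2/16}-1)\ge R^7e^{z_u^2}.$$
Both statements hold in either case. We have also shown that every strong block is hot.

*Step 3: statement (i).* Let $u$ have halves $a$ and $b$. If one half, say $b$, is cold, then inequality (16) gives
$$\chi_u\le10\delta\sqrt{Y_a}\,(2^{-1/2}+\delta)+2^{-1/2}\delta\le8\delta\sqrt{Y_a}.$$
Equation (13) gives $Y_u\ge Y_a/\sqrt2$, and statement (i) follows.

If neither half is cold, then $y_a\ge R^2Y_a$ and $y_b\ge R^2Y_b$. Equation (13) gives $Y_u\ge RY_aY_b/\sqrt2\ge4Y_aY_b$. Inequality (16) gives $\chi_u\le20\delta\sqrt{Y_aY_b}$, and statement (i) again follows.

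*Step 4: statement (ii).* Let $u$ be cold, and let $\mathcal M$ be the family of maximal hot blocks inside $u$. These cover all strong blocks in $u$. Let $\mathcal T$ consist of the blocks in $u$ that are not strictly inside a member of $\mathcal M$. The *ends* of $\mathcal T$ are the members of $\mathcal M$ and the single locations that they do not cover. The other members of $\mathcal T$ are *inner*.

No member of $\mathcal T\setminus\mathcal M$ is hot. For $w\in\mathcal M$, equation (13) at the parent of $w$ thus gives $y_w<\sqrt2R^3$, and statement (i) gives $\chi_w\le12\delta$.

We treat the signal outside $\mathcal M$ first. Let $\theta^\circ$ be $\theta$ set to 0 on the members of $\mathcal M$, with standardized sums $z_v^\circ$. For $v\in\mathcal T\setminus\mathcal M$, the response of $V_{h(v)}$ to $\lambda\theta^\circ|_v\le\xi|_v$ is at most $R^2y_v<R^5$. For the other blocks in $u$, it is 0. Theorem 2 therefore gives, for all $v\subseteq u$,
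$$z_v^\circ\le\delta/8,\qquad|\mathcal E(z^\circ,v)|\le\delta z_v^\circ/8.\tag{17}$$

To count the members of $\mathcal M$, define for $v\in\mathcal T$
$$n_v=\sum_{w\in\mathcal M:\,w\subseteq v}\omega_{wv},\qquad Q_v=\sum_{w\in\mathcal T:\,w\subseteq v}\omega_{wv}n_w^2 .$$
Equation (13) gives $n_v\le y_v/R^3$, so $n_v<1/R$ when $v$ is cold. Let $w$ be an inner block with halves $w'$ and $w''$. One half is cold, since otherwise $y_w\ge R^4/\sqrt2$ and $w$ would be hot. Hence
$$n_w^2=\tfrac12(n_{w'}^2+n_{w''}^2)+n_{w'}n_{w''}\le\tfrac12(n_{w'}^2+n_{w''}^2)+\sqrt2\,n_w/R .$$
The ends contribute $n_v$ to $Q_v$. At each of at most $D\le R$ heights, the inner blocks satisfy $\sum_w\omega_{wv}n_w\le n_v$. Therefore $Q_v\le n_v+Q_v/\sqrt2+\sqrt2\,n_v$, and so
$$Q_v\le9n_v.\tag{18}$$

Put $s_v=2z_v^\circ+12\delta n_v$. Then $\chi_v\le s_v$ at the ends, and $s_w=(s_{w'}+s_{w''})/\sqrt2$ at inner blocks. We show by a second induction on height that $\chi_v\le2s_v$ throughout $\mathcal T$.

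Iterating equation (15) down to the ends gives
$$f_v=\sum_{\text{ends }w\subseteq v}\omega_{wv}\,\mathcal I^{h(v)-h(w)}f_w+\sum_{\text{inner }w\subseteq v}\omega_{wv}\,\mathcal I^{h(v)-h(w)}r_w .$$
The first sum has norm at most $s_v$. In the second sum, terms from different heights are orthogonal, because $\mathcal I$ is an isometry and each $r_w$ is orthogonal to its range. By the second induction hypothesis, the norm of $r_w$ is at most
$$4s_{w'}s_{w''}\le2s_w^2\le16(z_w^\circ)^2+576\delta^2n_w^2 .$$
Inequalities (17) and (18) now give
$$\chi_v\le s_v+16|\mathcal E(z^\circ,v)|+576\delta^2Q_v\le s_v+2\delta z_v^\circ+5184\delta^2n_v\le2s_v,$$
since $5184\delta<12$. This completes the second induction. As $u$ is cold,
$$\chi_u\le4z_u^\circ+24\delta n_u\le\delta/2+24\delta/R\le\delta ,$$
which is statement (ii). ∎

*Proof of theorem 1, parts (b) and (c).* If $A(\theta)>0.001$, then $\chi(\theta)>\delta$ by inequality (1). By theorem 3, the response of $U_D$ to $\xi$ is at least $R^2$. By inequality (4), lemma 1 applies with $r=R$, and gives power at least $1-1/R$ at every $\theta'\ge25\xi$. Take $C_0=10^5C_1$. ∎

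### 3.4. Extension to space–time data

Suppose that we have independent data vectors for the last $T$ time steps. An event of duration $W\le T$ gives mean $\theta$ in the most recent $W$ steps and mean 0 before them. By sufficiency, an oracle that is also told $W$ has advantage $A(\sqrt W\theta)$.

**Corollary 3.** Let $R=\max\{D+1,\,1000,\,(1+\log_2T)/\alpha\}$. For each window length $W'\in\{1,2,4,\ldots\}$ with $W'\le T$, apply the nested subset scan to the sum of the last $W'$ vectors divided by $\sqrt{W'}$. Reject if any of these scans rejects. This test has size at most $\alpha$. If $\theta\ge0$ and $A(\sqrt W\theta)>0.001$, it has power at least $1-\alpha$ against the event with duration $W$ and mean $C_0\sqrt{2\ell}\,\theta$.

*Proof.* The size follows from the union bound. For the power, apply theorem 1 to the window with $W/2<W'\le W$. ∎

In the same way, a polylogarithmic number of different hierarchies can be scanned without changing the order of $\ell$. The combined test then competes with the best of their oracles.

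## 4. Comparison with localized scans

Call a test *localized* if it rejects exactly when $x|_v\in H_{h(v)}$ for some block $v$, where each set $H_j$ is invariant under permutations of its co-ordinates. With blocks as neighbourhoods, and with equal baselines and variances, this class includes the all-subsets scan, fixed neighbourhood scan and size-penalized multiscan of Neill (2012). It also includes scans of block sums, and higher criticism within blocks, with any scale-dependent critical values.

Let $D$ be even. Take a $\sqrt N\times\sqrt N$ grid, split alternately by vertical and horizontal cuts, starting with a vertical cut. Let $\theta^\varepsilon$ equal $\varepsilon$ on one row and 0 elsewhere.

**Theorem 4.**

(a) For $\varepsilon\ge C/\sqrt D$, the oracle detects $\theta^\varepsilon$ with both errors at most $0.001$. For $\varepsilon\ge C\sqrt{\ell/D}$, the nested subset scan has both errors at most $1/R$.

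(b) For $\varepsilon\le\frac13$, every localized test of size $\alpha\le\frac12$ has power at most $21\alpha^{3/4}$ against $\theta^\varepsilon$.

At level $0.001$, localized tests thus have power below $0.12$ against a signal that exceeds the oracle's requirement by a factor of order $\sqrt{\log N}$.

*Proof.* For part (a), let $\psi_i$ be the value of $\chi_v^2$ for a square block of side $2^i$ that meets the row. Then $\psi_0\ge\varepsilon^2$. Joining an empty square halves $\chi_v^2$, and joining two such rectangles squares $1+\chi_v^2$. Hence $\psi_{i+1}=\psi_i+\psi_i^2/4$, or
$$1/\psi_i-1/\psi_{i+1}=1/(4+\psi_i).$$
If $\psi_{D/2}<999$, each of these $D/2$ differences exceeds $1/1003$, which is impossible when $\varepsilon^2\ge2006/D$. Corollary 2 and theorem 1 complete the proof of part (a).

For part (b), there are $2^g$ disjoint blocks at height $D-g$. By independence, each rejects under the null hypothesis with probability
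$$p_g\le-2^{-g}\log(1-\alpha)\le2\alpha2^{-g}.$$
The row meets $2^{\lceil g/2\rceil}$ of them. Each such block has $n$ locations, of which $k$ are on the row, where $k^2\le n$.

Let $\Lambda$ be the likelihood ratio for a uniformly chosen $k$-subset of the block with mean $\varepsilon$. Let $X$ be the overlap of two independent such subsets. Expanding $\Lambda^4$ and applying Hölder's inequality to the six pairwise overlaps gives
$$E_0\Lambda^4\le E\exp(6\varepsilon^2X)\le\exp\{(k^2/n)(e^{6\varepsilon^2}-1)\}\le1.3^4.$$
Here we used the fact that the hypergeometric moment-generating function is at most the binomial one (Hoeffding, 1963).

By permutation invariance and Hölder's inequality, this block rejects under $\theta^\varepsilon$ with probability at most $1.3p_g^{3/4}$. The blocks that miss the row contribute at most $\alpha$ together. The power is therefore at most
$$\alpha+1.3\sum_{g\ge0}2^{(g+1)/2}(2\alpha2^{-g})^{3/4}\le21\alpha^{3/4}.\qquad∎$$

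## 5. Limits of adaptation

We now bound the loss of an arbitrary test from below. Part (b) of the next theorem is the familiar cost of an unknown change time (see Liu *et al.* (2021)). We include its short proof.

**Theorem 5.** There is an absolute constant $c>0$ for which the following statements hold.

(a) For any sequence of spatial tests with $D\to\infty$, there are patterns $\theta$ with $A(\theta)\ge0.99$ such that the power at
$$c\left(\frac{\log\log D}{\log\log\log D}\right)^{1/2}\theta$$
exceeds the size by at most $o(1)$.

(b) For any sequence of space–time tests with $T\to\infty$, there are durations $W$ and patterns $\theta$ with $A(\sqrt W\theta)\ge0.99$ such that the power at mean $c\sqrt{\log\log T}\,\theta$ and duration $W$ exceeds the size by at most $o(1)$.

*Proof.* For part (a), put $b=\log\log D$, $d=\lceil2\log_2b\rceil$ and $t^2=\log(1+14\cdot2^d)$. Let $i$ range over the multiples of $\lceil\sqrt D\rceil$ in $[D/4,D/3]$. For large $D$ there are $M\ge\sqrt D/13$ of these.

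In each of the $2^i$ blocks of height $D-i$, choose one sub-block of height $D-2i-d$. Let $\theta^{(i)}$ be constant with norm $t$ on each chosen sub-block, and 0 elsewhere. Under a uniform rearrangement, the chosen sub-blocks are independent and uniform within their blocks. For two indices $i$ and $i+\Delta$, with $\Delta\ge0$, it follows that
$$\langle\theta^{(i)},\gamma\theta^{(i+\Delta)}\rangle\sim t^22^{-\Delta}\,\mathrm{Binomial}(2^i,2^{\Delta-i-d}).\tag{19}$$
Taking $\Delta=0$ gives $1+\chi(\theta^{(i)})^2=(1+14\cdot2^{-i})^{2^i}\ge1000$. By corollary 2, $A(71\theta^{(i)})\ge0.99$.

Now let $s^2t^2\le b/2$, and draw the mean $s\gamma\theta^{(i)}$ with $i$ and $\gamma$ uniform. By expression (19), two independent draws whose indices differ by $\Delta$ satisfy
$$E\exp\langle\theta,\theta'\rangle\le\exp[2^{\Delta-d}\{\exp(s^2t^22^{-\Delta})-1\}].$$
For $\Delta=0$ this is at most $\exp(\sqrt{\log D})=o(M)$. For $\Delta\ge\sqrt D$ it is at most $\exp(b2^{-d})\le e^{1/b}$. The right-hand side of inequality (1) therefore tends to 0. Since $t^2=O(\log b)$, the multiplier $s/71$ can be a constant times $(b/\log b)^{1/2}$.

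For part (b), put $B=\lceil\log^2T\rceil$. Draw $W$ uniformly from the $M\ge\log T/\log B$ powers of $B$ in $[1,T]$, and let $\theta$ be constant with norm $s/\sqrt W$. When $s=6$, the oracle's advantage exceeds $0.99$. Distinct space–time means have inner product at most $s^2/\sqrt B$. For $s^2\le\frac12\log\log T$, the expression in braces in inequality (1) is thus at most
$$\sqrt{\log T}/M+\exp(s^2/\sqrt B)-1,$$
which tends to 0. ∎

For fixed $\alpha$ and $T\ge N$, corollary 3 has $\ell=O(\log\log T)$. Its factor therefore matches theorem 5, part (b), up to a constant.

## 6. Conclusions

For Gaussian data on a balanced binary hierarchy, advance knowledge of a non-negative pattern, up to rearrangement, is worth at most a factor of order $\sqrt{\log\log N}$ in signal strength. One test, computed in nearly linear time, achieves this bound for all patterns. It is therefore minimax within the same factor over every class of patterns that is closed under rearrangement. Localized scans over the same neighbourhoods do not have this property, because some patterns become visible only when weak evidence is combined across many scales.

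We have not determined the exact loss in the purely spatial problem. It lies between $(\log\log\log N)^{1/2-o(1)}$ and $C(\log\log N)^{1/2}$, and we conjecture that the lower bound is closer to the truth. Our constants are large and we report no experiments, so the results do not show an improvement at practical sample sizes. The theorems also do not cover Poisson data with small expected counts, signals of mixed sign, or estimation of the affected subset.
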